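# A Square-Root Threshold for the Fluctuations of Multistep Viscosity Methods with Monotone Weights

Claude

*Autonomous unpublished manuscript*

We study the relaxed viscosity method of Ceng, Xu, and Wen with monotone weights $\beta_{n,i}$ that dominate the viscosity parameters $\beta_n$ and have limits below $1$. We assume that $1/\beta_n$ increases to infinity with bounded increments and that the other parameters stabilize quickly. We prove that the number of $\varepsilon$-fluctuations of the iterates is bounded over all normalized problems, for every $\varepsilon$, if and only if each weight tends to a positive limit at the rate $O(\sqrt{\beta_n})$. For power-law parameters and small fixed $\varepsilon$, we find the exact order of the worst-case number of fluctuations in $n$ steps.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the nearest point mapping onto it. We are given the following data:

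- nonexpansive self-mappings $S_1,\dots,S_N$ of $C$;
- a $\zeta$-strict pseudocontraction $T$ and a $\rho$-contraction $Q$ of $C$;
- a smooth convex function $f$ and two monotone bifunctions $F,h$.

Let $T_r$ be the resolvent of $F+h$. Let $\Omega$ consist of the common fixed points of $T,S_1,\dots,S_N$ that minimize $f$ on $C$ and solve the equilibrium problem for $F+h$.

To approximate a point of $\Omega$, Ceng, Xu, and Wen [1] proposed the scheme

$$
\begin{aligned}
&y_{n,0}=u_n=T_{r_n}x_n,\\
&y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\
&y_n=\beta_nQy_{n,N}+(1-\beta_n)G_ny_{n,N},\\
&x_{n+1}=\sigma_ny_n+\gamma_nG_ny_n+\delta_nTG_ny_n,
\end{aligned}\tag{1}
$$

where $G_n=P_C(I-\lambda\nabla f-\lambda\alpha_nI)$. It extends a multistep scheme of Marino, Muglia, and Yao [2], which builds on the methods of Halpern [3] and Moudafi [4]. Strong convergence is obtained in two regimes. In [1, Theorem 27] the weights $\beta_{n,i}$ stay away from $0$ and $1$. In [1, Theorem 28] some of them vanish, but more slowly than $\beta_n$.

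We ask how far these conclusions can be made quantitative. Uniform rates of convergence do not exist even for Halpern's iteration (see [5]), so it is natural to count fluctuations. For a sequence $x=\{x_n\}$ and an interval $I$ of indices, let $J_\varepsilon(x;I)$ be the supremum of those $m$ for which $I$ contains indices with

$$
k_1<l_1\le k_2<l_2\le\dots\le k_m<l_m,\qquad \|x_{l_j}-x_{k_j}\|\ge\varepsilon\quad(1\le j\le m).\tag{2}
$$

The ergodic averages of a linear contraction on $H$ are Halpern iterates, and they have $O(\varepsilon^{-2})$ fluctuations [6, 7]. Kohlenbach's argument in [8] gives the same bound for Browder's implicit path.

For explicit nonlinear schemes, the literature provides rates of metastability [8–11] and of asymptotic regularity [12]. A uniform fluctuation bound implies a uniform rate of metastability, and Kohlenbach and Safarik [13] studied the gap between the two notions. We know of no earlier result on how fluctuations depend on varying weights.

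Under the monotonicity and regularity assumptions (A1)–(A3) of Section 3, we prove that (1) has uniform fluctuation bounds exactly when

$$
b_i:=\lim_{n\to\infty}\beta_{n,i}>0\quad\text{and}\quad \beta_{n,i}-b_i=O\big(\sqrt{\beta_n}\big),\qquad i=1,\dots,N.\tag{3}
$$

Within these assumptions, the first regime of [1] therefore admits such bounds up to a sharp threshold, and the second never admits them.

For power-law parameters we determine the order of the worst-case number of fluctuations of a small fixed size in $n$ steps. For the parameters proposed in [1, Remark 24], it is $n^{1/8}$. The matching examples use two linear isometries and a constant $Q$. For power laws that violate (3) and have $n\beta_n\to\infty$, we also give nonlinear examples in the plane.

## 2. Preliminaries

We assume that $\nabla f$ is $(\lambda/2)$-inverse strongly monotone on $C$. This holds if $f$ is convex on $H$ with an $L$-Lipschitz gradient and $\lambda\le2/L$. It makes $P_C(I-\lambda\nabla f)$ nonexpansive. The bifunctions satisfy the hypotheses of [1, Lemma 12]. We use only the following properties of $T_r$ and $T$.

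**Lemma 1** (see [1, Lemmas 7, 10, 12, and 13]).

(i) *The mapping $T_r:H\to C$ is nonexpansive and fixes the solutions of the equilibrium problem. Moreover, $\|T_sx-T_rx\|\le r^{-1}|s-r|\,\|T_rx-x\|$ for $r,s>0$.*

(ii) *The mapping $T$ is $(1+\zeta)/(1-\zeta)$-Lipschitz. If $\gamma,\delta\ge0$ and $(\gamma+\delta)\zeta\le\gamma$, then $\gamma I+\delta T$ is $(\gamma+\delta)$-Lipschitz.*

**Lemma 2** (see [14]). *Let $0\le a_n\le(1-s_n)a_{n-1}+o(s_n)+e_n$, where $s_n\in(0,1]$, $\sum s_n=\infty$, and $\sum|e_n|<\infty$. Then $a_n\to0$.*

The next lemma follows directly from (2). We use it without further mention.

**Lemma 3.**

(i) *If $\|x_n-x_n'\|\le\eta$ on $I$, then $J_{\varepsilon+2\eta}(x;I)\le J_\varepsilon(x';I)$.*

(ii) *If $I$ is the union of consecutive intervals $I_1,\dots,I_s$, then $J_\varepsilon(x;I)\le s+\sum_jJ_\varepsilon(x;I_j)$.*

(iii) *$\varepsilon J_\varepsilon(x;[m,n])\le\sum_{k=m+1}^n\|x_k-x_{k-1}\|$.*

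The proof of the last lemma of this section adapts Suzuki's reduction of a contraction to constant anchors [15], in the iterated form used by Kohlenbach and Pinto [10].

**Lemma 4.** *Let $D\supset D_0\supset D_1\supset\cdots$ be nonempty closed convex sets with $\operatorname{diam}D\le2$. Let $\bar Q:D\to D$ be a $\rho$-contraction, and let $q_j$ be the fixed point of $P_{D_j}\bar Q$. For every $\eta>0$, the indices split into intervals on each of which $\{q_j\}$ has diameter at most $\eta$. The number of intervals is bounded in terms of $\eta$ and $\rho$.*

*Proof.* For $u\in D$ and $j\le l$,

$$
\|P_{D_l}u-P_{D_j}u\|^2\le\operatorname{dist}(u,D_l)^2-\operatorname{dist}(u,D_j)^2.
$$

Hence, for $\tau>0$, any interval splits into at most $1+4/\tau^2$ subintervals on each of which $P_{D_j}u$ stays within $\tau$ of one point of $D$.

Suppose that $\|q_j-z\|\le\omega$ on an interval, with $z\in D$. Then $\|q_j-P_{D_j}\bar Qz\|\le\rho\omega$ there. Splitting with $u=\bar Qz$ therefore replaces the radius $\omega$ by $\rho\omega+\tau$. Starting from $\omega=2$, after $t$ rounds we have at most $(1+4/\tau^2)^t$ intervals and radius at most $2\rho^t+\tau/(1-\rho)$. Choose $t$ and $\tau$ to make this at most $\eta/2$. □

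## 3. Main Results

The *parameters* of (1) are $N$, $\rho\in[0,1)$, $\lambda>0$, and the scalar sequences. Here $\beta_n,\beta_{n,i}\in(0,1)$, $\alpha_n\ge0$, $r_n>0$, and $\sigma_n,\gamma_n,\delta_n\ge0$ have sum $1$. We assume throughout:

- **(A1)** $\{\beta_n\}$ is nonincreasing and tends to $0$, and $K:=\sup_n(1/\beta_{n+1}-1/\beta_n)<\infty$.
- **(A2)** Each $\{\beta_{n,i}\}_n$ is monotone with limit $b_i\in[0,1)$, and $\beta_n/\beta_{n,i}\to0$.
- **(A3)** $\sum\alpha_n<\infty$, and $|r_n-r|+|\sigma_n-\sigma|+|\delta_n-\delta|=o(\beta_n)$ for some $r>0$ and $\sigma,\delta\in(0,1)$.

These assumptions imply (H1)–(H6) of [1]. Both examples in [1, Remarks 22 and 24] satisfy them, once the missing initial terms are filled in by constants. We put $\mu=1-\rho$ and $\gamma=1-\sigma-\delta$.

**Definition 5.** A *normalized problem* is a choice of $H,C,f,F,h,T,S_i,Q,x_0$ as above with the following properties. First, $(\gamma_n+\delta_n)\zeta\le\gamma_n$ for all $n$. Second, there is $p\in\Omega$ with $\|p\|\le1$ such that

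$$
D=\{x\in C:\|x-p\|\le1\}
$$

contains $x_0$ and $Q(D)$. We let $\mathcal J_\varepsilon(n)$ be the supremum of $J_\varepsilon(x;[0,n])$ over all normalized problems, where $x$ is generated by (1).

The second property only fixes the scale. If $p\in\Omega$, it holds after lengths are divided by any positive number that is at least $\max\{\|p\|,\|x_0-p\|,\|Qp-p\|/\mu\}$.

The constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the parameters and on any displayed subscripts. Thresholds such as "for large $j$" never depend on the problem.

Put $S_0=I$, $\beta_{n,0}=1$, and $w_{n,i}=\beta_{n,i}\prod_{l>i}(1-\beta_{n,l})$ for $0\le i\le N$. These weights sum to $1$, and $y_{n,N}=\sum_iw_{n,i}S_iu_n$. Define

$$
\begin{gathered}
G=P_C(I-\lambda\nabla f),\qquad R=\sigma I+(\gamma I+\delta T)G,\qquad U_i=S_iT_rR,\\
M_n=\sum_{i=0}^Nw_{n,i}U_i,\qquad \Phi_n=\beta_nQM_n+(1-\beta_n)GM_n.
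\end{gathered}\tag{4}
$$

By Lemma 1, $G,R,U_i,M_n$ are nonexpansive self-mappings of $C$ that fix $p$. The mapping $\Phi_n$ is $(1-\mu\beta_n)$-Lipschitz and maps $D$ into $D$. An *orbit* is a sequence $v_n=\Phi_nv_{n-1}$ with $v_0\in D$.

We measure the motion of the weights by

$$
d(m,n)=\sum_{i=1}^N\big|\sqrt{\beta_{m,i}}-\sqrt{\beta_{n,i}}\big|,\qquad m\le n\le\infty,
$$

where $\beta_{\infty,i}=b_i$. By monotonicity, $d$ is additive over adjacent intervals.

Finally, let $t_j=\min\{n:\beta_n\le2^{-j}\}$ and $I_j=[t_j,t_{j+1}]$. For large $j$, (A1) gives $2^j\le1/\beta_{t_j}\le2^j+K$, and hence

$$
2^{-j-1}\le\beta_{t_j}\le2^{-j},\qquad t_{j+1}-t_j\ge2^{j-1}/K.\tag{5}
$$

Also $\beta_k/\beta_{k+1}\le e^{K\beta_k}$, so that $\sum_{k=m+1}^n\beta_k\ge K^{-1}\log(\beta_m/\beta_n)-1$. Thus, for $j-s$ large and $n\ge t_j$,

$$
\prod_{k=t_{j-s}+1}^n(1-\mu\beta_k)\le\pi_s:=e\,2^{(1-s)\mu/K}.\tag{6}
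$$

We prepare the theorems with five lemmas.

**Lemma 6.** *There is a sequence $\eta_n\to0$, depending only on the parameters, such that $\|x_{n+1}-Rv_n\|\le\eta_n$ for every normalized problem and every orbit.*

*Proof.* We have $\|G_nx-Gx\|\le\lambda\alpha_n(1+\|x-p\|)$. Therefore

$$
\begin{aligned}
\|y_n-p\|&\le(1-\mu\beta_n)\|x_n-p\|+\beta_n+\lambda\alpha_n(1+\|x_n-p\|),\\
\|x_{n+1}-p\|&\le\|y_n-p\|+\lambda\alpha_n(1+\|y_n-p\|).
\end{aligned}
$$

So $1+\max\{\|x_n-p\|,1/\mu\}$ grows by a factor of at most $(1+\lambda\alpha_n)^2$ in step $n$, and all iterates are uniformly bounded. Since $1-\zeta\ge\delta$, the mapping $T$ is $(2/\delta)$-Lipschitz.

Put $e_n=\alpha_n+|r_n-r|+|\sigma_n-\sigma|+|\delta_n-\delta|$. Lemma 1 gives

$$
\|x_{n+1}-Ry_n\|\lesssim e_n,\qquad\|y_n-\Phi_ny_{n-1}\|\lesssim e_n+e_{n-1}.
$$

Hence $\|y_n-v_n\|$ is majorized by the solution of

$$
a_n=(1-\mu\beta_n)a_{n-1}+c(e_n+e_{n-1}),\qquad a_0=c,
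$$

where $c$ depends only on the parameters. By (A1), $\sum\beta_n=\infty$ and $\beta_{n-1}\lesssim\beta_n$. Lemma 2 and (A3) give $a_n\to0$, and $R$ is nonexpansive. □

For $y\in D$, consider the variance $V_n(y)=\sum_iw_{n,i}\|U_iy-M_ny\|^2$. Estimate (8) below is of Cramér–Rao type and is the source of the square root in (3).

**Lemma 7.** *For $y\in D$ and $m\le n\le\infty$, with $m$ finite, we have $V_m(y)\le1$ and*

$$
V_m(y)\le\|y-p\|^2-\|\Phi_my-p\|^2+\beta_m,\tag{7}
$$

$$
\|M_ny-M_my\|\lesssim d(m,n)\sqrt{V_m(y)}.\tag{8}
$$

*If all $b_i>0$, then (8) also holds with $V_n(y)$ in place of $V_m(y)$.*

*Proof.* The first two assertions follow from

$$
V_m(y)=\sum_iw_{m,i}\|U_iy-p\|^2-\|M_my-p\|^2\le\|y-p\|^2-\|M_my-p\|^2
$$

and $\|\Phi_my-p\|^2\le\beta_m+\|M_my-p\|^2$.

By (A2), $w_{m,i}\asymp\beta_{m,i}$ and $\beta_{n,i}\lesssim\beta_{m,i}$. Hence

$$
|w_{n,i}-w_{m,i}|\le|\beta_{n,i}-\beta_{m,i}|+\beta_{m,i}\sum_{l>i}|\beta_{n,l}-\beta_{m,l}|\lesssim d(m,n)\sqrt{w_{m,i}}.\tag{9}
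$$

Since $M_ny-M_my=\sum_i(w_{n,i}-w_{m,i})(U_iy-M_my)$, this proves (8). If all $b_i>0$, then all weights are bounded below, and we may center the last sum at $M_ny$ instead. □

**Lemma 8.** *Let $m<n$. Let $z_{m-1}=z_m\in D$ be the fixed point of $\Phi_m$, and put $z_k=\Phi_kz_{k-1}$ for $k>m$. There is a number $E$ such that, for $m\le k\le n$,*

$$
\|z_k-z_{k-1}\|\le E,\qquad V_k(z_{k-1})\le3E,\qquad\sum_{l=m}^n\|z_l-z_{l-1}\|\le\frac{E}{\mu\beta_n}.\tag{10}
$$

*It satisfies both of the estimates*

$$
E\lesssim\beta_m+d(m,n)^2,\tag{11}
$$

$$
E\lesssim\beta_m+\Big(\sum_{k=m}^{n-1}d(k,k+1)^2\Big)^{1/2}\Big(1+\sum_{k=m}^{n-1}\beta_k\Big)^{1/2}.\tag{12}
$$

*Proof.* Write $s_k=\|z_k-z_{k-1}\|$ and $V_k=V_k(z_{k-1})$. Then $s_m=0$. Comparing $\Phi_{k+1}$ and $\Phi_k$ at $z_{k-1}$ and using (8), we obtain for $m\le k<n$

$$
s_{k+1}\le(1-\mu\beta_n)s_k+2(\beta_k-\beta_{k+1})+c\,d(k,k+1)\sqrt{V_k},
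$$

where $c$ is the constant in (8). Put

$$
E=2\beta_m+c\sum_{k=m}^{n-1}d(k,k+1)\sqrt{V_k}.
$$

Iterating the recursion gives the first and third estimates in (10). By (7), $V_k\le2s_k+\beta_k\le3E$.

It follows that $E\le2\beta_m+c\,d(m,n)\sqrt{3E}$, which gives (11). Summing (7) yields $\sum_{k=m}^{n-1}V_k\le1+\sum_{k=m}^{n-1}\beta_k$, so (12) follows from the Cauchy–Schwarz inequality. □

**Lemma 9.** *If (3) holds, then $J_\varepsilon(v;[0,\infty))\lesssim_\varepsilon1$ for every orbit $v$ and every $\varepsilon>0$.*

*Proof.* By (3), $d(n,\infty)\lesssim\sqrt{\beta_n}$. Choose $\eta>0$ with $3\eta+2\sqrt{19\eta/\mu}<\varepsilon$, and then $s$ with $4\pi_s\le\eta$.

*Step 1: a single block.* For large $j$, apply Lemma 8 with $m=t_{j-s}$ and $n=t_{j+2}$. By (11), $E\lesssim_\eta2^{-j}$. By (6), $\|v_l-z_l\|\le\eta$ for $l\in I_j$. Thus (10) gives

$$
J_\varepsilon(v;I_j)\lesssim_\eta1.\tag{13}
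$$

*Step 2: nested convex sets.* Let $l\in I_j$ and $k\le t_j$. By (10) and the last assertion of Lemma 7,

$$
\|GM_kz_l-z_l\|\le\|M_kz_l-M_{l+1}z_l\|+2\beta_{l+1}+\|z_{l+1}-z_l\|\lesssim_\eta\sqrt{2^{-j}\beta_k}.
$$

Since $GM_k$ is nonexpansive, there is a constant $A\lesssim_\eta1$ such that $z_l$ belongs to

$$
D_j=\Big\{z\in D:\ \|GM_ky-z\|^2\le\|y-z\|^2+A\sqrt{2^{-j}\beta_k}\ \ \forall y\in D,\ k\le t_j\Big\}.
$$

Each defining inequality is affine in $z$. So the sets $D_j$ are closed and convex. They decrease with $j$ and contain $p$. Consequently, for large $j$,

$$
\operatorname{dist}(v_l,D_j)\le\eta\qquad\text{for all }l\ge t_j.\tag{14}
$$

Apply Lemma 4 to these sets, with $\bar Q=QM_\infty$. Choose $s'\ge1$ with $2A2^{-s'/2}\le\eta$. Call a large index $j$ *good* if $j-s$ and $j+s'$ lie in the same interval of Lemma 4.

*Step 3: good blocks.* Let $j$ be good. Put $q=q_{j-s}$ and $z=q_{j+s'}$, and let $t_{j-s}<k\le t_{j+1}$. Since $q=P_{D_{j-s}}\bar Qq$, (14) gives $\langle\bar Qq-q,v_k-q\rangle\le2\eta$. As $\|z-q\|\le\eta$, we get

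$$
\langle\bar Qz-z,v_k-z\rangle\le8\eta.
$$

Since $z\in D_{j+s'}$ and $2^{-j}\le4\beta_k$,

$$
\|GM_kv_{k-1}-z\|^2\le\|v_{k-1}-z\|^2+\eta\beta_k.
$$

For large $j$, (8) also gives $\|QM_kv_{k-1}-\bar Qv_{k-1}\|\le\eta/4$.

Now write $v_k-z=a+b$, where

$$
\begin{aligned}
a&=\beta_k(\bar Qv_{k-1}-\bar Qz)+(1-\beta_k)(GM_kv_{k-1}-z),\\
b&=\beta_k(\bar Qz-z)+\beta_k(QM_kv_{k-1}-\bar Qv_{k-1}).
\end{aligned}
$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and convexity give

$$
\|v_k-z\|^2\le(1-\mu\beta_k)\|v_{k-1}-z\|^2+18\eta\beta_k.
$$

By (6), $\|v_k-q_{j+s'}\|^2\le19\eta/\mu$ for $k\in I_j$.

The good indices in one interval of Lemma 4 are consecutive. On the union of their blocks, $v$ has diameter at most $\eta+2\sqrt{19\eta/\mu}<\varepsilon$, so it has no $\varepsilon$-fluctuation there. Each interval contains at most $s+s'$ other large indices, and (13) applies to their blocks. The number of intervals is bounded, and so is the length of the remaining initial segment. □

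We turn to the lower bound. In the example, $T$ is the standard isometric dilation of a scalar contraction. It slowly moves the anchored coordinate into a shift, while $S_i$ rotates what has been moved. A change in the weight of $S_i$ changes the speed of this rotation.

For a fixed $i\in\{1,\dots,N\}$, put

$$
B_j=\max_{t_{j-1}\le n\le t_{j+2}}\beta_{n,i},\qquad
\Delta_j=|\beta_{t_j,i}-\beta_{t_{j+1},i}|,\qquad
\Delta_j'=\sum_{l>i}|\beta_{t_{j-1},l}-b_l|.
$$

**Lemma 10.** *There are $\varepsilon_0>0$, depending only on $K$ and $\delta$, and $c,c'>0$, depending only on the parameters, with the following property. For every $i$ and every large $j$, some normalized problem satisfies*

$$
J_{\varepsilon_0}(x;[0,t_{j+2}+1])\ge c\,\frac{2^{j/2}\Delta_j}{\sqrt{B_j}}-c'\,2^{j/2}\Delta_j'-1.\tag{15}
$$

*In this problem $C=H$, $p=0$, the functions $f,F,h$ vanish, $Q$ is constant, and $T,S_1,\dots,S_N$ are linear isometries.*

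*Proof.* Put $\beta=2^{-j}$ and $\theta=\sqrt{\beta/B_j}$. By (A2), $\theta\le1$ for large $j$. Regard $H=\mathbf C\oplus\ell^2(\mathbf C)$ as a real Hilbert space, and write $\mathbf i$ for the imaginary unit. Let $\Sigma$ be the right shift of $\ell^2(\mathbf C)$ and $\mathbf e$ its first basis vector. Define

$$
T(a,\xi)=\big(\sqrt{1-\beta}\,a,\ \sqrt\beta\,a\,\mathbf e+\Sigma\xi\big),\qquad S_i(a,\xi)=(a,e^{\mathbf i\theta}\xi).\tag{16}
$$

Let the other $S_l$ be the identity, and let $Q\equiv x_0=v_0=(1,0)$. Then $G=T_r=I$ and $R=(1-\delta)I+\delta T$.

Write $w_n=w_{n,i}$ and

$$
X=(1-\delta)I+\delta\Sigma,\qquad\omega_n=(1-\beta_n)(1-w_n+w_ne^{\mathbf i\theta}).
$$

Let $a_n$ be the first component of $v_n$, and let $\xi_n$ be the second component of $Rv_n$. Then

$$
\begin{aligned}
a_n&=\beta_n+(1-\beta_n)\big(1-\delta+\delta\sqrt{1-\beta}\big)a_{n-1},\\
\xi_n&=\delta\sqrt\beta\,a_n\mathbf e+\omega_nX\xi_{n-1}.
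\end{aligned}
$$

With $Z_{n,l}=\omega_n\omega_{n-1}\cdots\omega_{n-l+1}$ and $Z_{n,0}=1$, this gives

$$
\xi_n=\delta\sqrt\beta\sum_{l=0}^na_{n-l}Z_{n,l}X^l\mathbf e.\tag{17}
$$

For $n\le t_{j+2}$ we have $\beta_n\ge\beta/8$, and induction gives $1/9\le a_n\le1$. Always $|\omega_n|\le1$. On $[t_{j-1},t_{j+2}]$ we have $\beta_n\le2\beta$ and $w_n\le B_j$, so for large $j$

$$
|\omega_n|\ge1-3\beta,\qquad|\omega_n-1|\le2\sqrt\beta.
$$

Put $\tau=\min\{10^{-7}\delta,1/(4K)\}$ and $m=\lfloor\tau/\beta\rfloor$. By (5), $m\le t_j-t_{j-1}$ and $m\le t_{j+2}-t_{j+1}$. Hence, for $t_j\le n\le t_{j+2}$ and $0\le l,l'\le m$,

$$
|Z_{n,l}|\ge\tfrac12,\qquad|Z_{n,l}-Z_{n,l'}|\le2\sqrt\beta\,|l-l'|.\tag{18}
$$

In the rest of the proof, $n$ and $n'$ lie in $[t_j,t_{j+2}]$.

*Step 1: $\xi_n$ is not small.* The coordinate of $\delta X^l\mathbf e$ with index $q\ge0$ is

$$
\binom lq\delta^{q+1}(1-\delta)^{l-q}=\Pr(L_q=l),
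$$

where $L_q+1$ is the time of the $(q+1)$st success in independent trials with success probability $\delta$. Thus the $q$th coordinate of $\xi_n$ is

$$
\sqrt\beta\ \mathbf E\big[a_{n-L_q}Z_{n,L_q};\ L_q\le n\big].
$$

Let $q+1\le\delta m/2$. Then $L_q$ has mean at most $m/2$ and variance at most $\tau/(2\delta\beta)$. By Chebyshev's inequality, the event

$$
|L_q-\mathbf EL_q|\le\frac1{400\sqrt\beta}
$$

has probability at least $0.99$. On this event $L_q\le m$ for large $j$, and by (18) the values of $Z_{n,L_q}$ differ by at most $0.01$. So the coordinate has modulus at least

$$
\sqrt\beta\,\big(\tfrac12\cdot\tfrac19\cdot0.99-0.02\big)\ge\sqrt\beta/30.
$$

There are at least $\delta\tau/(4\beta)$ such $q$ for large $j$. Hence

$$
\|\xi_n\|\ge c_*:=\sqrt{\delta\tau}/60.
$$

*Step 2: rotation forces fluctuations.* Put $k=\lfloor c_*^2/(100\beta)\rfloor\le m$. The terms of (17) with $l<k$ form a vector whose $q$th coordinate has modulus at most $\sqrt\beta\Pr(L_q<k)$. Since $\sum_q\Pr(L_q<k)=\delta k$, this vector has norm at most $\sqrt{\beta k}$. Therefore

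$$
\|\xi_n-Z_{n,k}X^k\xi_{n-k}\|\le c_*/10,\qquad\|X^k\xi_{n-k}\|\ge9c_*/10.
$$

Comparing the first estimate at $n$ and $n'$, we obtain

$$
\tfrac9{10}c_*|Z_{n,k}-Z_{n',k}|\le\tfrac15c_*+\|\xi_n-\xi_{n'}\|+\|\xi_{n-k}-\xi_{n'-k}\|.\tag{19}
$$

Let $\phi(w)=\arg(1-w+we^{\mathbf i\theta})\in[0,\theta]$. Then $\Theta_n=\sum_{l=n-k+1}^n\phi(w_l)$ is an argument of $Z_{n,k}$, and it changes by at most $1$ per step. So there are at least $|\Theta_{t_{j+2}}-\Theta_{t_j}|/\pi-1$ consecutive intervals $[n,n']$ with $\pi/2\le|\Theta_n-\Theta_{n'}|\le\pi$.

For each of them, (18) gives $|Z_{n,k}-Z_{n',k}|\ge1/\sqrt2$. Hence one of the two norms in (19) is at least $c_*/5$. The same alternative occurs for at least half of the intervals, so

$$
J_{c_*/5}(Rv;[t_{j-1},t_{j+2}])\ge\frac{|\Theta_{t_{j+2}}-\Theta_{t_j}|}{2\pi}-1.\tag{20}
$$

*Step 3: the total rotation.* The indices $l$ in $\Theta_{t_j}$ lie in $I_{j-1}$, and the indices $l'$ in $\Theta_{t_{j+2}}$ lie in $I_{j+1}$. With $\Pi_l=w_l/\beta_{l,i}\asymp1$,

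$$
w_l-w_{l'}=(\beta_{l,i}-\beta_{l',i})\Pi_l+\beta_{l',i}(\Pi_l-\Pi_{l'}).\tag{21}
$$

The first term has a fixed sign and modulus $\gtrsim\Delta_j$. The second has modulus at most $B_j\Delta_j'$. Moreover,

$$
\phi'(w)=\frac{\sin\theta}{|1-w+we^{\mathbf i\theta}|^2}\ge\sin\theta,\qquad k\sin\theta\asymp\frac1{\sqrt{\beta B_j}}.
$$

These estimates, (20), and Lemma 6 give (15) with $\varepsilon_0=c_*/10$. □

**Theorem 11.** *Assume (A1)–(A3), and let $\varepsilon_0$ be as in Lemma 10. The following are equivalent:*

(i) *$\sup_n\mathcal J_\varepsilon(n)<\infty$ for every $\varepsilon>0$;*

(ii) *$\sup_n\mathcal J_{\varepsilon_0}(n)<\infty$;*

(iii) *$b_i>0$ and $\beta_{n,i}-b_i=O(\sqrt{\beta_n})$ for $i=1,\dots,N$.*

*Proof.* Lemmas 6 and 9 show that (iii) implies (i), and (i) contains (ii).

Suppose that (ii) holds and (iii) fails. Let $i$ be the largest index for which it fails. Then $\Delta_j'\lesssim2^{-j/2}$, so (15) gives $\Delta_j\lesssim2^{-j/2}\sqrt{B_j}$. Summing,

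$$
|\beta_{t_j,i}-b_i|\lesssim2^{-j/2}\sup_{l\ge j}\sqrt{B_l}.
$$

If $b_i>0$, this estimate and monotonicity give (iii) for the index $i$, a contradiction.

If $b_i=0$, the supremum equals $\sqrt{\beta_{t_{j-1},i}}$. The numbers $g_j=2^j\beta_{t_j,i}$ then satisfy $g_j\lesssim\sqrt{g_{j-1}}$, so they are bounded. This contradicts $\beta_n/\beta_{n,i}\to0$. □

We now consider power laws. Suppose that, for large $n$,

$$
\beta_n=c_0n^{-\kappa_0},\qquad\beta_{n,i}=b_i+c_in^{-\kappa_i},\tag{22}
$$

where $0<\kappa_0\le1$, $\kappa_i>0$, and $c_i\ne0$. Constant weights are included by taking $\kappa_i=\infty$. Put

$$
\nu=\max_{1\le i\le N}\nu_i,\qquad
\nu_i=\begin{cases}\kappa_0/2-\kappa_i,&b_i>0,\\(\kappa_0-\kappa_i)/2,&b_i=0.\end{cases}\tag{23}
$$

**Theorem 12.** *Assume (A1)–(A3) and (22). If $\nu\le0$, then $\mathcal J_\varepsilon(n)$ is bounded for every $\varepsilon>0$. If $\nu>0$, then for each $\varepsilon\in(0,\varepsilon_0]$,*

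$$
\mathcal J_\varepsilon(n)\asymp_\varepsilon n^{\nu}\qquad(n\to\infty).\tag{24}
$$

*Proof.* By (A2), $b_i=0$ forces $\nu_i>0$. So $\nu\le0$ is equivalent to (3), and Theorem 11 gives the first assertion.

Let $\nu>0$. We have $t_{j+1}/t_j\to2^{1/\kappa_0}$ and

$$
d(k,k+1)\lesssim\sqrt{\beta_k}\,k^{\nu-1}.\tag{25}
$$

Choose $s$ with $2\pi_s\le\varepsilon/8$, and apply Lemma 8 with $m=t_{j-s}$ and $n=t_{j+1}$. By (12) and (25),

$$
E/\beta_n\lesssim_\varepsilon1+n^{\kappa_0}\,n^{\nu-\kappa_0/2-1/2}\,n^{(1-\kappa_0)/2}\lesssim t_j^\nu.
$$

By (6), every orbit $v$ is within $\varepsilon/8$ of $\{z_k\}$ on $I_j$.Ance (10) is used, we get $J_{\varepsilon/2}(v;I_j)\lesssim_\varepsilon t_j^\nu$. Summing this geometric series and applying Lemma 6 proves the upper bound.

For the lower bound, let $i$ be the largest index with $\nu_i=\nu$. Then $\Delta_j\asymp t_j^{-\kappa_i}$. Also $B_j\asymp1$ if $b_i>0$, and $B_j\asymp t_j^{-\kappa_i}$ if $b_i=0$. In both cases,

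$$
\frac{2^{j/2}\Delta_j}{\sqrt{B_j}}\asymp t_j^\nu,\qquad2^{j/2}\Delta_j'\lesssim\sum_{l>i}t_j^{\nu_l}=o(t_j^\nu).
$$

Now use Lemma 10 and the monotonicity of $\mathcal J_\varepsilon(n)$ in $n$ and $\varepsilon$. □

**Remark 13.** Take $\beta_n=n^{-1/2}$, and let the other parameters satisfy (A3).

(a) The weights $1/2-1/n$ and $1/2-1/n^2$ of [1, Remark 22] give uniformly bounded fluctuations.

(b) The weights $n^{-1/4}$, $1/2-1/n^2$, and $n^{-1/3}$ of [1, Remark 24] give $\mathcal J_{\varepsilon_0}(n)\asymp n^{1/8}$.

(c) The single weight $1/2+n^{-\kappa}$ satisfies the hypotheses of [1, Theorem 27] for every $\kappa>0$. It gives uniformly bounded fluctuations exactly when $\kappa\ge1/4$.

The examples of Lemma 10 are infinite dimensional. With a nonlinear $T$, two dimensions suffice.

**Theorem 14.** *Assume (A1)–(A3) and (22), with $\kappa_0<1$ and $\nu>0$. For every large $n$ there is a normalized problem with $C=H=\mathbf R^2$ such that*

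$$
J_{1/10}(x;[0,2n+1])\gtrsim n^{\min\{\nu/2,\,1-\kappa_0\}}.\tag{26}
$$

*In this problem $f,F,h$ vanish, $Q$ is constant, and $T$ is nonexpansive.*

*Proof.* Identify $\mathbf R^2$ with $\mathbf C$. We choose a small constant $\tau>0$ and then take $n$ large. Until the last line, implied constants do not depend on $\tau$.

Let $i$ be the largest index with $\nu_i=\nu$. For $n\le k\le2n$, put

$$
\beta=\beta_n,\qquad B=\max_k\beta_{k,i},\qquad\theta=\tau\sqrt{\beta/B},\qquad\chi_k=w_{k,i}\sin\theta.
$$

Then $\beta/2\le\beta_k\le\beta$ and $0\le\chi_k\le\tau\sqrt\beta$. Let $\chi_-=\min_k\chi_k$ and $\Delta=\max_k\chi_k-\chi_-$. Equations (9) and (25), together with the decomposition (21) at the indices $n$ and $2n$, give

$$
\Delta\asymp\tau\beta n^\nu,\qquad|\chi_k-\chi_{k-1}|\lesssim\Delta/n.
$$

Put $\Lambda=\tau n^{\min\{\nu/2,1-\kappa_0\}}$. For $0\le\varphi\le\tau$, define

$$
\chi(\varphi)=\chi_-+\frac{\Delta\varphi}{\tau},\qquad
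\psi(\varphi)=\beta\big(\tfrac14+2\sin^2\Lambda\varphi\big),\qquad g=\psi+\mathbf i\chi.
$$

We have $\psi'^2\le4\tau^2\beta^2n^\nu$, $\chi'\asymp\beta n^\nu$, and $\chi'\le\sqrt\beta$. So, for small $\tau$ and large $n$,

$$
\psi'^2\le\psi\chi',\qquad2|g|^2\le\delta\psi,\qquad2|g'|^2\le\delta\chi'.\tag{27}
$$

On the closed convex sector $Y=\{0\le\arg z\le\tau\}\cup\{0\}$, put $Az=g(\arg z)z$ and $A0=0$. In the polar orthonormal frame, the derivative of $A$ sends $u=u_1+\mathbf iu_2$ to $A'u=gu+g'u_2$. By (27),

$$
\begin{aligned}
\langle A'u,u\rangle&=\psi|u|^2+\psi'u_1u_2+\chi'u_2^2\ge\tfrac12\big(\psi|u|^2+\chi'u_2^2\big),\\
|A'u|^2&\le\delta\big(\psi|u|^2+\chi'u_2^2\big)\le2\delta\langle A'u,u\rangle.
\end{aligned}
$$

Hence $T=(I-A/\delta)P_Y$ is nonexpansive and fixes $0$. Take $S_iz=e^{\mathbf i\theta}z$, let the other $S_l$ be the identity, and put $Q\equiv x_0=1$ and $p=0$. Then $R=I-A$ on $Y$.

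We exhibit an approximate orbit. Put

$$
\varphi_k=\frac{\tau(\chi_k-\chi_-)}{\Delta},\qquad
\hat v_k=\frac{\beta_k}{\beta_k+\psi(\varphi_k)}\,e^{\mathbf i\varphi_k}.
$$

Since $\chi(\varphi_k)=\chi_k$, the two rotations cancel to first order:

$$
(1-\beta_k)\big(1-w_{k,i}+w_{k,i}e^{\mathbf i\theta}\big)\big(1-g(\varphi_k)\big)=1-\beta_k-\psi(\varphi_k)+O(\tau^2\beta).
$$

Therefore

$$
\Phi_k\hat v_k-\hat v_k=\beta_k(1-e^{\mathbf i\varphi_k})+O(\tau^2\beta)=O(\tau\beta).
$$

Because $\kappa_0<1$, we also have $|\hat v_k-\hat v_{k-1}|\lesssim(1+\Lambda)/n\lesssim\tau\beta$. The mapping $\Phi_k$ is $(1-\beta_k)$-Lipschitz, so every orbit satisfies

$$
|v_k-\hat v_k|\le2e^{-\beta(k-n)/2}+O(\tau).
$$

Now use Lemma 6 and $\sup|g|\to0$. For small $\tau$ and large $n$, they give $|x_{k+1}-\hat v_k|\le1/40$ whenever $n+n^{(1+\kappa_0)/2}\le k\le2n$.

On this range, $\Lambda\varphi_k$ crosses an interval of length at least $\Lambda\tau/2$ in steps of size $o(1)$. When $\psi(\varphi_k)\le\beta/2$ we have $|\hat v_k|\ge1/2$, and when $\psi(\varphi_k)\ge2\beta$ we have $|\hat v_k|\le1/3$. There are $\gtrsim\Lambda\tau$ alternations between these cases, and each gives a fluctuation of $x$ of size at least $1/6-1/20>1/10$. Fixing $\tau$ proves (26). □

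**Remark 15.** These theorems relate to earlier work as follows.

(a) Under (A1)–(A3), Theorem 11 decides exactly when the convergence statements of [1] can be strengthened to uniform fluctuation bounds.

(b) The bounds of [6, 7] concern one linear operator, and the results of [8–12] are upper estimates. Theorem 12 gives matching upper and lower estimates for a nonlinear scheme with several operators.

(c) Condition (3) confines the points $(\beta_{n,1},\dots,\beta_{n,N};\sqrt{\beta_n})$ to a nontangential cone at their limit. It is analogous to the cone condition of Bellow, Jones, and Rosenblatt [16] for moving ergodic averages.

(d) We have not optimized the dependence on $\varepsilon$, and we do not claim that the planar exponent in (26) is sharp.

## 4. Applications

When (3) fails, a single linear problem can violate any prescribed fluctuation estimate.

**Theorem 16.** *Assume (A1)–(A3), and suppose that (3) fails. For every nonincreasing function $\Psi:(0,1)\to\mathbf N$, there is a normalized problem with constant $Q$ and linear isometries $T,S_i$ such that*

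$$
J_\varepsilon(x;[0,\infty))\ge\Psi(\varepsilon),\qquad0<\varepsilon\le\varepsilon_0/2.
$$

*In particular, one such problem satisfies, for every finite $q\ge1$,*

$$
\sup_{n_0<n_1<\cdots}\sum_k\|x_{n_{k+1}}-x_{n_k}\|^q=\infty.
$$

*Proof.* The proof of Theorem 11 shows that the problems of Lemma 10 have unboundedly many $\varepsilon_0$-fluctuations. For each $m\ge1$, choose one with at least $\Psi(2^{-m-1}\varepsilon_0)$ of them.

Form their orthogonal direct sum, multiplying the $m$th anchor and starting point by $2^{-m}$. This problem is normalized. By linearity, the $m$th component of its iterates is $2^{-m}$ times the $m$th original sequence. This proves the first assertion for $2^{-m-1}\varepsilon_0<\varepsilon\le2^{-m}\varepsilon_0$. For the second, take $\Psi(\varepsilon)=\lceil e^{1/\varepsilon}\rceil$. □

The same threshold governs the classical viscosity iteration for a varying convex combination of two mappings:

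$$
v_n=\beta_nQv_{n-1}+(1-\beta_n)\big[(1-w_n)U_0+w_nU_1\big]v_{n-1}.\tag{28}
$$

Here $U_0,U_1$ are nonexpansive self-mappings of $C$ with a common fixed point $p$, and $v_0\in D$, $Q(D)\subset D$.

**Theorem 17.** *Let $\{\beta_n\}$ and $\beta_{n,1}:=w_n$ satisfy (A1) and (A2). The number of $\varepsilon$-fluctuations of (28) is bounded over all such data, for every $\varepsilon>0$, if and only if $w_n=b_1+O(\sqrt{\beta_n})$ with $b_1>0$. Under their respective power-law hypotheses, the estimates (24) and (26) hold for (28) as well.*

*Proof.* Lemmas 7–9 and the upper bound for orbits in Theorem 12 use only that the $U_i$ are nonexpansive and fix $p$. Their proofs apply with $G=I$ and with both $QM_n$ and $\bar Q$ replaced by $Q$.

For the lower bounds, take $N=1$, $\alpha_n=0$, $r_n=1$, and $\sigma_n=\delta_n=1/2$ in Lemma 10 and Theorem 14. Since $Q$ is constant there, the orbits have the form (28) with $U_0=R$ and $U_1=S_1R$. Both proofs produce the required fluctuations of $Rv$. As $R$ is nonexpansive, $v$ has at least as many. □

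**Remark 18.** Take $Q$ constant, $\beta_n=1/(n+2)$, and $w_n=\frac12+\frac14(n+1)^{-\kappa}$ with $0<\kappa<1/2$. Then (28) converges strongly for all data by [17], because the averaged mappings have summable variation on bounded sets and they and their limit have the same fixed points.

The normalized data are closed under ultraproducts. Avigad and Iovino [18] showed that convergence in every ultraproduct yields a uniform rate of metastability. Nevertheless, by Theorem 17 the worst-case number of $\varepsilon_0$-fluctuations in $n$ steps has order $n^{1/2-\kappa}$. This two-mapping Halpern iteration is therefore uniformly metastable but has no uniform fluctuation bound.
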